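\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\title{Smoothed complexity of an Augmented Lagrangian algorithm\\
with a randomized starting phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithmic bound on the outer iterations of the Augmented Lagrangian method Algencan assumes that the penalty parameters stay bounded, and its evaluation bounds grow as a power of $1/\varepsilon$. We consider nonconvex problems with Lipschitz Hessians on a box, perturb the objective by a Gaussian linear term, and precede Algencan by a randomized starting phase. With high probability, this phase ends at an infeasible point that is approximately stationary for the infeasibility, at an almost feasible point where a quantitative regularity condition fails, or at a certified starting point. From a certified point, Algencan keeps a fixed penalty parameter of polynomial size and approximates a strict local minimizer, with $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ Newton steps for tolerance $\varepsilon$.

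The expected cost of the starting phase, in real arithmetic, does not depend on $\varepsilon$. For equality constraints, and whenever at most polylogarithmically many inequalities are nearly active at once, it is polynomial in the dimensions, the bounds on the data, and the inverses of the noise level, the regularity threshold, and the failure probability. In general it is quasi-polynomial. For equality constraints whose solutions stay away from the boundary of the box, an additional small Gaussian perturbation of the right-hand side eliminates the second outcome.
\end{abstract}

\section{Introduction}

Algencan \cite{abms} is a safeguarded Augmented Lagrangian method for nonlinear programming. Birgin and Mart\'{\i}nez \cite{bm} proved that it reaches an approximate KKT point in $O(\log(1/\varepsilon))$ outer iterations if its penalty parameters remain below some $\bar\rho$. Without that hypothesis, they bounded the work needed to reach either an approximate KKT point or an infeasible point that is almost stationary for the infeasibility. Two questions remain. The first is whether $\bar\rho$ exists and has moderate size. The available sufficient conditions \cite{abms,bfm,fs} are local, and assume that the iterates approach a point satisfying second-order sufficient conditions. The second is whether the total work, which includes the solution of the subproblems, can depend on $\varepsilon$ as mildly as the number of outer iterations does.

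Many evaluation bounds are now known for related methods. Grapiglia and Yuan \cite{gy} studied an Augmented Lagrangian method with a feasible initial point. Lin, Ma, and Xu \cite{lmx}, Goyens and Grapiglia \cite{gg}, and Zuo, Lin, Liu, and Xu \cite{zllx} analyzed penalty methods. Goyens, Eftekhari, and Boumal \cite{geb} computed approximate second-order points under equality constraints. Birgin, De Marchi, and Mehlitz \cite{bdm} extended the analysis of \cite{bm} to elastic safeguards. The evaluation bounds in this literature grow as powers of $1/\varepsilon$, and the points they deliver need not be close to a local minimizer. There are worst-case obstacles to doing better. Computing a KKT point of a box-constrained quadratic program is CLS-complete \cite{fghs}, and approximating a local minimizer of a quadratic over a polytope is NP-hard \cite{az}.

Spingarn and Rockafellar \cite{sr} showed that degeneracy disappears under almost every perturbation of a simple form. This suggests a smoothed analysis in the sense of Spielman and Teng \cite{st}. However, quantitative versions of Sard's theorem \cite{yomdin} have constants that are exponential in the dimension. A problem may have exponentially many local minimizers, and an algorithm that reads the perturbed data may be led to a badly conditioned one. Isolation arguments such as that of \cite{bv} avoid this difficulty for global minimizers, which cannot be computed efficiently here. The smoothed polynomial bound of Cifuentes and Moitra \cite{cm} relies on the structure of factorized semidefinite programs.

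In this paper we show that a well-conditioned local minimizer of a general perturbed problem can be found by local descent. Only a Gaussian linear term is added to the objective. Let $M$ bound the dimensions, the size of the box, the constraint values, the derivatives, the Lipschitz constants of the Hessians, and the inverse of the noise level. Let $q$ bound the number of inequalities that are nearly active at a regular point. We define a starting phase with expected cost
\begin{equation}\label{cost}
M^{O(1+\log(q+1)/\log\log M)}.
\end{equation}
With probability at least $1-1/M$, it ends in one of three ways. It may satisfy an infeasibility test of the type proposed in \cite{bm}. It may find an almost feasible point that is not regular, which means that the nearly active gradients are almost dependent or that the point is near the boundary of the enclosing box. Otherwise, it produces a certified pair, from which Algencan converges to a strict local minimizer with the constant penalty parameter $\bar\rho=M^{24}$. The first two outcomes cannot occur if the initial point is feasible and all almost feasible points are regular. The bound (\ref{cost}) is polynomial if $q\le(\log M)^{O(1)}$ and quasi-polynomial in general. We know of no earlier bound for local minimization of general smooth functions under this perturbation that is polynomial in both the dimension and $\log(1/\varepsilon)$, even over a ball.

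The starting phase places the true perturbation at a random time on a stationary random path. It solves a penalized subproblem for each point of the path, always starting from the best point found so far. A telescoping argument shows that the computed points depend on the perturbation in a Lipschitz way on average, and nondegeneracy follows from this. The argument is related to the analysis of perturbed leaders in online learning \cite{kv}, in particular with random-walk perturbations \cite{dln}, where the leader is a global minimizer. To obtain strict complementarity we weigh the number of active sets against their codimension, in the spirit of the rank argument of Etscheid and R\"oglin \cite{er} for local Max-Cut. The final local analysis is a quantitative version of a classical one \cite{bertsekas}.

Section~\ref{algo} contains the assumptions and the algorithms. The stability estimate is proved in Section~\ref{stab} and is used in Section~\ref{nondeg} to obtain nondegeneracy. Section~\ref{local} deals with the penalty parameters of Algencan. The complexity theorems are in Section~\ref{compl}, and Section~\ref{concl} contains final remarks.\\

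\noindent\textbf{Notation.} Vector norms are Euclidean and matrix norms are spectral. $P_\Omega$ is the projection onto $\Omega$, and $v_+$ is the componentwise positive part of $v$. The columns of $\nabla c(x)$ are the gradients of the components of $c$. An index set used as a subscript selects components or columns. We write $\sigma_{\min}(C)=\inf_{\|v\|=1}\|Cv\|$, which is $+\infty$ if $C$ has no columns. The identity matrix is $\mathrm{Id}$. Constants in $O(\cdot)$ are universal.

\section{Augmented Lagrangian with a randomized starting phase}\label{algo}

We consider the problem
\begin{equation}\label{nlp}
\mbox{Minimize } f(x)-a^Tx \ \mbox{ subject to } \ h(x)=0,\ \ g(x)\le0,\ \ x\in\Omega,
\end{equation}
where $\Omega\subset\R^n$ is a compact box, $h$ has $m\ge0$ components, $g$ has $p\ge0$ components, and $a\sim N(0,\sigma^2\mathrm{Id})$ with $0<\sigma\le1$. The functions and the initial point are fixed before $a$ is drawn. The algorithm knows $a$ and $\sigma$.

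We write $c=(h,g)$ and $y=(\lambda,\mu)$, and we denote by $E$ and $I$ the sets of indices of equalities and inequalities in $c$. Moreover,
\[
r(x)=(h(x),g(x)_+),\qquad \varphi(x)=\|r(x)\|,\qquad
H(x,y)=\nabla^2f(x)+\sum_i y_i\nabla^2c_i(x).
\]

\noindent\textbf{Assumption A.} An integer $M\ge\max\{100,n,m+p,1/\sigma\}$ is known such that $\|x\|\le M$ and $\|c(x)\|\le M$ on $\Omega$. The function $f$ and all functions $y^Tc$ with $\|y\|=1$ are twice continuously differentiable. On $\Omega$, their gradients and Hessians have norm at most $M$, and their Hessians are $M$-Lipschitz.\\

Assumption A is in force throughout, and it remains true if $M$ is increased. Cost means the number of evaluations of functions and first and second derivatives, real arithmetic operations (including comparisons and square roots), and random draws.

Let $\cN(x)=E\cup\{i\in I: c_i(x)\ge-1/M\}$. We say that $x\in\Omega$ is \emph{regular} if
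\begin{equation}\label{regular}
\varphi(x)\le1/M,\qquad \sigma_{\min}(\nabla c_{\cN(x)}(x))\ge1/M,\qquad \dist(x,\partial\Omega)\ge1/M.
\end{equation}
Thus $\Omega$ serves only to confine the iterates. Bounds that may be active should be included in $g$, with $\Omega$ a larger box. Let $q\le\min\{n,p\}$ be a known integer such that $|\cN(x)\cap I|\le q$ at every regular point. The value $\min\{n,p\}$ is always valid.

The Augmented Lagrangian of (\ref{nlp}) is
\[
L_\rho(x,y)=f(x)-a^Tx+\frac\rho2\left(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\right).
\]
We recall the outer iteration of Algencan \cite{abms,bm}, with a constant inner tolerance.\\

\noindent\textbf{Algorithm 2.1:} The data are $x^0$, a safeguarding box $Y\subset\R^m\times\R^p_+$, $\bar y^1\in Y$, $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$, and tolerances $0<\hat\varepsilon\le\varepsilon$. Set $k\leftarrow1$.
\begin{description}
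\item[Step 1.] Compute $x^k\in\Omega$ with $\|P_\Omega(x^k-\nabla L_{\rho_k}(x^k,\bar y^k))-x^k\|\le\hat\varepsilon$.
\item[Step 2.] Set $y^{k+1}=(\bar\lambda^k+\rho_kh(x^k),\,(\bar\mu^k+\rho_kg(x^k))_+)$ and
\[
\Theta_k=\max\left\{\|h(x^k)\|,\ \|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|\right\}.
\]
If $\Theta_k\le\varepsilon$, stop.
\item[Step 3.] If $k=1$ or $\Theta_k\le\tau\Theta_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma\rho_k$. Choose $\bar y^{k+1}\in Y$, equal to $y^{k+1}$ if $y^{k+1}\in Y$. Increase $k$ by one and return to Step 1.
\end{description}

The starting phase uses the following parameters. Let $\beta=\lfloor\log_3M\rfloor\ge4$, and let $J\ge0$ be the least integer with $\beta^J>q$. Then $J+1\le M$ and $J+1=O(1+\log(q+1)/\log\log M)$. Define
\begin{equation}\label{params}
s_j=M^{-25(j+1)}\ \ (0\le j\le J),\qquad s=s_J,\qquad N=s^{-2},\qquad \theta=1-1/N,\qquad \rho_0=s^{-30}.
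\end{equation}
These values are chosen to keep the estimates short. We have not tried to make the exponents small.

Given $z\in\Omega$ and $y\in\R^m\times\R^p_+$, let $A=E\cup\{i\in I:y_i>0\}$. We say that $(z,y)$ is \emph{certified} if
\begin{align}
&\dist(z,\partial\Omega)\ge1/M,\qquad \|y\|\le3M^3,\qquad \sigma_{\min}(\nabla c_A(z))\ge1/M,\label{c1}\\
&\|\nabla f(z)-a+\nabla c(z)y\|+\|c_A(z)\|\le s^{10},\label{c2}\\
&y_i\ge s\ \mbox{ for } i\in A\cap I,\qquad c_i(z)\le-s\ \mbox{ for } i\notin A,\label{c3}\\
&v^TH(z,y)v\ge M^{-11}\|v\|^2\ \mbox{ whenever } \nabla c_A(z)^Tv=0.\label{c4}
\end{align}
These conditions can be checked with $O(M^3)$ operations by matrix factorizations.\\

\noindent\textbf{Algorithm 2.2 (starting phase):} An initial point $x\in\Omega$ is given.
\begin{description}
\item[Step 1.] While $\rho_0\varphi(x)^2>1$, do the following. If
\begin{equation}\label{infeas}
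\|P_\Omega(x-\nabla[\varphi^2](x))-x\|\le\varphi(x)/M,
\end{equation}
stop and return $x$. Otherwise, set $x\leftarrow P_\Omega(x-\nabla[\varphi^2](x)/(4M^2))$. When the loop ends, set $z^{-1}=x$.
\item[Step 2.] Draw $K$ uniformly from $\{N,\dots,2N-1\}$. Set $a^K=a$ and, for $t=K,\dots,1$,
\[
a^{t-1}=\theta a^t+\sigma\sqrt{1-\theta^2}\,\xi^t,
\]
where the $\xi^t$ are independent standard Gaussian vectors.
\item[Step 3.] Let $\Phi_t(x)=f(x)-(a^t)^Tx+\frac{\rho_0}2\varphi(x)^2$. For $t=0,\dots,K$, select a point of $\{z^{-1},\dots,z^{t-1}\}$ with the least value of $\Phi_t$, and obtain $z^t$ by applying Algorithm 2.3 to $\Phi_t$ from that point. Set $y^t=\rho_0r(z^t)$.
\item[Step 4.] Return $(z^K,y^K)$ and report whether it is certified.
\end{description}

Test (\ref{infeas}) is a relative form of the infeasibility test in \cite[Thm.~3.5]{bm}. Like that test, it does not prove that the feasible set is empty. The subproblem solver needs only gradient steps and negative curvature steps.\\

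\noindent\textbf{Algorithm 2.3:} The function $\Phi_t$ and a point $x\in\Omega$ are given.
\begin{description}
\item[Step 1.] Take $P_\Omega(x-\nabla\Phi_t(x)/(3\rho_0M^2))$ as a trial point.
\item[Step 2.] Let $A=E\cup\{i\in I:c_i(x)>0\}$ and $G=H(x,\rho_0r(x))+\rho_0\nabla c_A(x)\nabla c_A(x)^T$. If $G+M^{-11}\mathrm{Id}$ is not positive definite, use symmetric elimination to find a unit vector $v$ with $v^TGv\le-M^{-11}$, and add the two trial points $P_\Omega(x\pm\rho_0^{-2}v)$.
\item[Step 3.] If some trial point reduces $\Phi_t$ by at least $\rho_0^{-5}$, replace $x$ by it and go to Step 1. Otherwise return $x$.
\end{description}

All choices left open in Algorithm 2.3 and in Step 3 of Algorithm 2.2 are made by fixed deterministic rules that do not involve $K$.

\section{Stability along the random path}\label{stab}

Given $K$, the vectors $a^0,\dots,a^K$ are jointly Gaussian and centered, with covariances $\sigma^2\theta^{|t-t'|}\mathrm{Id}$. Their law is therefore unchanged if we generate them forward in time. In the analysis, $(a^t)_{t\ge0}$ is an infinite stationary sequence with these covariances, and $K$ is independent of it. For $w\ge1$,
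\begin{equation}\label{increment}
a^{t+w}=\theta^wa^t+\sigma_w\xi,\qquad \sigma_w=\sigma\sqrt{1-\theta^{2w}},
\end{equation}
where $\xi$ is standard Gaussian and independent of $a^0,\dots,a^t$. If $w\le N/2$, then
\begin{equation}\label{sigmaw}
1-\theta^w\le w/N\qquad\mbox{and}\qquad\sigma_w^2\ge\sigma^2(1-e^{-2w/N})\ge\sigma^2w/N.
\end{equation}
Step 3 of Algorithm 2.2 defines $z^t$ for every $t\ge0$ as a function of $a^0,\dots,a^t$. The points with $t>K$ are used only in the proof of the next lemma.

The lemma requires neither smoothness nor global minimization. Its idea is that, if two distant points have almost the same value, the next increment of the path is likely to favor the one that is not in use. Switching to it produces a decrease, and the total expected decrease is limited.

\begin{lem}\label{lemstab}
Let $F$ be continuous on $\Omega$, let $\|x\|\le R$ on $\Omega$, and let $\Phi_t(x)=F(x)-(a^t)^Tx$. Fix $z^{-1}\in\Omega$. Suppose that each $z^t\in\Omega$ is a measurable function of $a^0,\dots,a^t$ and that
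\begin{equation}\label{best}
\Phi_t(z^t)\le\Phi_t(z^{t'})\quad\mbox{for }-1\le t'<t.
\end{equation}
Let $B=F(z^{-1})-\min_\Omega F+2R\sigma\sqrt n$. Then, for every integer $w\in[1,N/2]$,
\[
\Ex\|z^K-z^{K-w}\|\le\frac{8B}\sigma\sqrt{\frac wN}.
\]
\end{lem}

\begin{pro}
Let $V_t=\Ex\,\Phi_t(z^t)$. Since $\Ex\,a^t=0$ and $\Ex\|a^t\|\le\sigma\sqrt n$, condition (\ref{best}) with $t'=-1$ gives
\begin{equation}\label{range}
\min_\Omega F-R\sigma\sqrt n\le V_t\le F(z^{-1}).
\end{equation}
Define $Q_t=\Phi_{t+w}(z^t)-\Phi_{t+w}(z^{t+w})$. By (\ref{best}), $Q_t\ge0$. By (\ref{increment}) and (\ref{sigmaw}),
\[
\Ex\,Q_t=V_t-V_{t+w}+(1-\theta^w)\,\Ex[(a^t)^Tz^t]\le V_t-V_{t+w}+R\sigma\sqrt n\,w/N.
\]
When we sum over $N$ consecutive values of $t$, the terms $V_t-V_{t+w}$ telescope to $w$ differences, each of which is bounded by means of (\ref{range}). The sum of the $\Ex\,Q_t$ is thus at most $wB$. Since $K$ is uniform and independent of the path,
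\begin{equation}\label{regret}
\Ex\,Q_K\le Bw/N\qquad\mbox{and}\qquad\Ex\,Q_{K-w}\le Bw/N.
\end{equation}

Let $d=z^K-z^{K-w}$. By (\ref{best}) at time $K+w$ and (\ref{increment}) with $t=K$,
\[
Q_K\ge\Phi_{K+w}(z^K)-\Phi_{K+w}(z^{K-w})=-Q_{K-w}+(1-\theta^w)(a^K)^Td-\sigma_w\xi^Td,
\]
where $\xi$ is independent of $d$. Therefore
\[
Q_K+Q_{K-w}+2R\|a^K\|\,w/N\ge\sigma_w(-\xi^Td)_+,
\]
where the positive part may be taken because the left-hand side is nonnegative. Taking expectations and using (\ref{regret}), we get $3Bw/N\ge\sigma_w\Ex\|d\|/\sqrt{2\pi}$. The result follows from (\ref{sigmaw}) and $3\sqrt{2\pi}<8$.
\end{pro}

In Algorithm 2.2, $F=f+\frac{\rho_0}2\varphi^2$ and (\ref{best}) holds by construction. Since $\rho_0\varphi(z^{-1})^2\le1$, we have $B\le2M^2+\frac12+2M^{3/2}\le3M^2$. It is essential that this bound does not depend on $\rho_0$ or $N$.

\section{Nondegeneracy}\label{nondeg}

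In this section we assume that Algorithm 2.2 does not stop at Step 1, which does not involve $a$. We write $(z,y)=(z^K,y^K)$ and compare this pair with $J+1$ earlier ones. For a given \emph{level} $j\in\{0,\dots,J\}$, let $w_j=Ns_j^2$, which is an integer in $[1,N/2]$, and write
\[
z'=z^{K-w_j},\qquad y'=y^{K-w_j},\qquad C=\nabla c(z'),\qquad H'=H(z',y'),
\]
\[
d=z-z',\qquad e=y-y',\qquad \zeta=a^K-a^{K-w_j}.
\]
The \emph{past} at level $j$ consists of $K$ and $a^0,\dots,a^{K-w_j}$. It determines $z'$, $y'$, $C$, and $H'$. Given the past, $\zeta$ is Gaussian with covariance $\sigma_{w_j}^2\mathrm{Id}$, and $\sigma_{w_j}\ge s_j/M$. Let $\cS$ be an affine subspace of codimension at least $k$ that is determined by the past. Projecting $\zeta$ onto $k$ orthonormal directions normal to $\cS$, we see that, for $\alpha>0$,
\begin{equation}\label{smallball}
\Prob\left(\dist(\zeta,\cS)\le\alpha s_j\mid\mbox{past}\right)\le(\alpha M)^k.
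\end{equation}

Let $\cG$ be the event that $\|a\|\le M^2$ and that, at every level $j$,
\begin{equation}\label{good}
\|d\|\le M^6s_j\qquad\mbox{and}\qquad\|\zeta\|\le M^2s_j.
\end{equation}
Lemma~\ref{lemstab} gives $\Ex\|d\|\le24M^3s_j$. Moreover, $\Ex\|\zeta\|^2=2n\sigma^2(1-\theta^{w_j})\le2Ms_j^2$ and $\Ex\|a\|^2\le M$. By Markov's inequality,
\begin{equation}\label{probG}
\Prob(\cG)\ge1-27(J+1)M^{-3}.
\end{equation}
On $\cG$, the inequality $\Phi_K(z)\le\Phi_K(z^{-1})$ yields $\frac{\rho_0}2\varphi(z)^2\le\frac12+2M(M+M^2)\le3M^3$, so that
\begin{equation}\label{almostfeas}
\varphi(z)\le s^{14}.
\end{equation}
Let $\cG^*$ be the event that $\cG$ occurs and $z$ is regular. No regularity is assumed at any other point. The next lemma linearizes the optimality conditions on this event.

\begin{lem}\label{lemlin}
On $\cG^*$, the following holds at every level $j$. The vectors $y$ and $y'$ vanish outside $\cN(z)$, and $\sigma_{\min}(C_{\cN(z)})\ge1/(2M)$. Moreover,
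\begin{equation}\label{bounds}
\|\nabla\Phi_K(z)\|\le1/\rho_0,\qquad\|y\|,\|y'\|\le3M^3,\qquad\|H'\|\le4M^4,\qquad\|e\|\le5M^{11}s_j,
\end{equation}
\begin{equation}\label{linear}
\|\zeta-H'd-Ce\|\le6M^{-7}s_j,\qquad\|c(z)-c(z')-C^Td\|\le\tfrac12M^{-12}s_j.
\end{equation}
\end{lem}

\begin{pro}
By (\ref{good}), $\|d\|\le M^{-19}$. Hence $c$ and $\nabla c$ change by at most $M^{-18}$ between $z$ and $z'$. Together with (\ref{regular}), this proves the statements on the supports and on $\sigma_{\min}$. It also shows that both points are at distance at least $1/(2M)$ from $\partial\Omega$.

The gradient $\nabla\Phi_t=\nabla f-a^t+\rho_0\nabla c\,r$ has Lipschitz constant at most $M+2\rho_0M^2\le\Lambda:=3\rho_0M^2$. So the trial point $x^+$ in Step 1 of Algorithm 2.3 reduces $\Phi_t$ by at least $\frac\Lambda2\|x^+-x\|^2$. At termination, $\|x^+-x\|^2<2\rho_0^{-5}/\Lambda$. For $x\in\{z,z'\}$ this implies that $x^+$ is interior, so that the projection is inactive and $\|\nabla\Phi_t(x)\|\le(2\Lambda\rho_0^{-5})^{1/2}\le1/\rho_0$ at the corresponding time $t$. Consequently, $\|y\|$ and $\|y'\|$ are at most $2M(M+M^2+2)\le3M^3$.

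Let $\psi(x)=\nabla f(x)+\nabla c(x)y'$. Its Jacobian $H(x,y')$ has norm and Lipschitz constant at most $M+3M^4\le4M^4$. Subtracting the two approximate stationarity relations gives
\begin{equation}\label{diff}
\|\zeta-[\psi(z)-\psi(z')]-\nabla c(z)e\|\le2/\rho_0.
\end{equation}
Therefore $\|e\|\le M(M^2s_j+4M^{10}s_j+2/\rho_0)\le5M^{11}s_j$. By (\ref{diff}) and Taylor's formula,
\[
\|\zeta-H'd-Ce\|\le2M^4\|d\|^2+M\|d\|\|e\|+2/\rho_0\le6M^{18}s_j^2.
\]
Also, $\|c(z)-c(z')-C^Td\|\le\frac12M\|d\|^2\le\frac12M^{13}s_j^2$. Since $s_j\le M^{-25}$, (\ref{linear}) follows.
\end{pro}

We now turn to strict complementarity. For $i\in I$, define
\[
u_i=y_i+\min\{c_i(z),0\},\qquad u_i'=y_i'+\min\{c_i(z'),0\}.
\]
Thus $u_i=y_i=\rho_0c_i(z)$ if $c_i(z)>0$, and $u_i=c_i(z)$ otherwise. Each index with small $|u_i|$ forces $\zeta$ to satisfy one additional linear equation approximately. A union bound over all active sets would cost a factor exponential in $q$. Instead, we show that the number of such indices is divided by $\beta$ from one level to the next.

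\begin{lem}\label{lemsc}
Outside an event of probability at most $JM^{-3}$, the occurrence of $\cG^*$ implies that $|u_i|>2M^{12}s$ for all $i\in I$.
\end{lem}

\begin{pro}
Let $\eta_j=M^{12}s_j$ and $Z_j=\{i\in I:|u_i|\le2\eta_j\}$. On $\cG^*$ we have $Z_0\subset\cN(z)\cap I$, so $|Z_0|\le q<\beta^J$. It suffices to show that, for each $j<J$ and outside an event of probability at most $M^{-3}$, the occurrence of $\cG^*$ implies $|Z_{j+1}|\le|Z_j|/\beta$. Indeed, $Z_J$ is then empty.

Fix $j<J$ and let $W=\{i\in I:|u_i'|\le\eta_j\}$. Call a pair $(A,Z)$ of disjoint index sets \emph{admissible} if
\[
Z\subset W,\qquad|Z|>|W|/\beta,\qquad A\setminus W=E\cup\{i\in I\setminus W:u_i'>0\},
\]
and $C_{A\cup Z}$ has independent columns. For such a pair, define
\[
\cS(A,Z)=\left\{H'\tilde d+C_Av-Cy'\ :\ v\in\R^{|A|},\ \ C_{A\cup Z}^T\tilde d=-c_{A\cup Z}(z')\right\}.
\]
This affine subspace has dimension at most $(n-|A|-|Z|)+|A|=n-|Z|$. The admissible pairs and their subspaces are determined by the past. Let $k=\lfloor|W|/\beta\rfloor+1$. Each subspace has codimension at least $k$, and their number is at most $3^{|W|}\le3^{\beta k}\le M^k$. By (\ref{smallball}), the probability that
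\begin{equation}\label{bad}
\dist(\zeta,\cS(A,Z))\le M^{-5}s_j\quad\mbox{for some admissible }(A,Z)
\end{equation}
is, given the past, at most $M^kM^{-4k}\le M^{-3}$.

Suppose that $\cG^*$ occurs and $|Z_{j+1}|>|Z_j|/\beta$. We will show that (\ref{bad}) holds. By (\ref{good}) and (\ref{bounds}), at any level we have
\begin{equation}\label{uchange}
|u_i-u_i'|\le\|e\|+M\|d\|\le\eta_j/2\quad\mbox{for all }i\in I.
\end{equation}
Hence $W\subset Z_j$. Moreover, if $i\in I\setminus W$, then $u_i$ has the sign of $u_i'$ and $|u_i|>\eta_j/2>2\eta_{j+1}$. Take
\[
A=E\cup\{i\in I:u_i>2\eta_{j+1}\},\qquad Z=Z_{j+1}.
\]
Since $A\cup Z\subset\cN(z)$, Lemma~\ref{lemlin} shows that $(A,Z)$ is admissible.

For $i\in A$ we have $|c_i(z)|=|y_i|/\rho_0\le2\eta_{j+1}$, and for $i\in Z$ we have $|c_i(z)|\le|u_i|\le2\eta_{j+1}$. For $i\notin A$ we have $|y_i|\le2\eta_{j+1}$. Since there are at most $M$ constraints and $\eta_{j+1}=M^{-13}s_j$, both $c_{A\cup Z}(z)$ and the part of $y$ outside $A$ have norm at most $\frac12M^{-12}s_j$. By (\ref{linear}),
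\[
\|C_{A\cup Z}^Td+c_{A\cup Z}(z')\|\le M^{-12}s_j.
\]
As $\sigma_{\min}(C_{A\cup Z})\ge1/(2M)$, there is $\tilde d$ with $C_{A\cup Z}^T\tilde d=-c_{A\cup Z}(z')$ and $\|\tilde d-d\|\le2M^{-11}s_j$. Using (\ref{linear}) again,
\[
\|\zeta-(H'\tilde d+C_Ay_A-Cy')\|\le(6M^{-7}+8M^{-7}+M^{-11})s_j\le M^{-5}s_j.
\]
This proves (\ref{bad}).
\end{pro}

The second-order condition is obtained in a similar way. A small eigenvalue of the reduced Hessian would require a displacement larger than (\ref{good}) allows.

\begin{teo}\label{teonondeg}
Assume that Algorithm 2.2 does not stop at Step 1. With probability at least $1-1/M$, both of the following statements hold: $\varphi(z)\le s^{14}$; and, if $z$ is regular, then $(z,y)$ is certified and the left-hand side of (\ref{c2}) is at most $s^{20}$.
\end{teo}

\begin{pro}
We work at level $J$. Let $A=E\cup\{i\in I:u_i'>0\}$ and $T=\ker C_A^T$. If $T\ne\{0\}$, consider the quadratic form of $H'$ restricted to $T$. Let $\kappa$ be an eigenvalue of this form with the least absolute value, and let $v\in T$ be a corresponding unit eigenvector. These objects are determined by the past. By (\ref{smallball}), outside an event of probability at most $M^{-3}$,
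\begin{equation}\label{anti}
T=\{0\}\qquad\mbox{or}\qquad|v^T\zeta|>M^{-4}s.
\end{equation}
We discard this event, the exceptional event of Lemma~\ref{lemsc}, and the complement of $\cG$. By (\ref{probG}), their total probability is at most $28(J+1)M^{-3}\le1/M$. The first statement is (\ref{almostfeas}). Assume from now on that $z$ is regular.

By Lemma~\ref{lemsc} and (\ref{uchange}), $u_i$ and $u_i'$ have the same sign and absolute values larger than $s$ for all $i\in I$. Thus $A=E\cup\{i\in I:y_i>0\}$, both $y$ and $y'$ vanish outside $A$, and (\ref{c3}) holds. Condition (\ref{c1}) follows from (\ref{regular}) and (\ref{bounds}). The left-hand side of (\ref{c2}) is at most $(1+3M^3)/\rho_0\le s^{20}$. It remains to prove (\ref{c4}). If $T=\{0\}$, then $|A|=n$ and (\ref{c4}) is trivial. So let $T\ne\{0\}$.

We first bound $|\kappa|$. Both $c_A(z)$ and $c_A(z')$ have norm at most $3M^3/\rho_0$, so (\ref{linear}) gives $\|C_A^Td\|\le M^{-12}s$. The component of $d$ orthogonal to $T$ therefore has norm at most $2M^{-11}s$. Since $v^TCe=0$, (\ref{linear}) yields
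\[
|v^T\zeta|\le|\kappa|M^6s+8M^{-7}s+6M^{-7}s.
\]
By (\ref{anti}), $|\kappa|\ge M^{-10}/2$.

Next we determine the signs of the eigenvalues. For $i\in I$ we have $|c_i(z')|\ge s/\rho_0>M\rho_0^{-2}$. Hence no inequality constraint changes sign in the ball of radius $\rho_0^{-2}$ around $z'$, and this ball lies in $\Omega$. On it, $\Phi_{K-w_J}$ is twice differentiable, and its Hessian has Lipschitz constant at most $M+4\rho_0M^2\le5\rho_0M^2$. Its Hessian at $z'$ is the matrix $G$ of Algorithm 2.3. If $G+M^{-11}\mathrm{Id}$ were not positive definite, the average decrease at the two trial points of Step 2 would be at least
\[
\tfrac12M^{-11}\rho_0^{-4}-\tfrac56M^2\rho_0^{-5}\ge\rho_0^{-5},
\]
and Algorithm 2.3 would not have returned $z'$. The forms of $G$ and $H'$ agree on $T$. So all eigenvalues of $H'$ on $T$ exceed $-M^{-11}$. By the bound on $|\kappa|$, they are all at least $M^{-10}/2$.

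Finally, we pass from $z'$ to $z$. We have $\|H(z,y)-H'\|\le4M^4\|d\|+M\|e\|\le6M^{-13}$. If $\tilde v$ is a unit vector with $\nabla c_A(z)^T\tilde v=0$, then $\|C_A^T\tilde v\|\le M^{-18}$. So the component of $\tilde v$ orthogonal to $T$ has norm at most $2M^{-17}$, and
\[
\tilde v^TH(z,y)\tilde v\ge\tfrac14M^{-10}-3(4M^4)(2M^{-17})-6M^{-13}\ge M^{-11}.
\]
This is (\ref{c4}).
\end{pro}

\section{Boundedness of the penalty parameters}\label{local}

The results of this section are deterministic. They show that a certified pair always leads to a local minimizer. Let $(z,y)$ be certified, with index set $A$. We identify multipliers that vanish outside $A$ with their components in $A$, and we define
\[
\Psi(x,v)=\left(\nabla f(x)-a+\nabla c_A(x)v,\ c_A(x)\right).
\]
Let $U$ be the closed ball of radius $s^2$ around $\omega^0=(z,y)$. By Assumption A and (\ref{c1}), the Jacobian $\Psi'$ has norm and Lipschitz constant at most $M^5$ on $U$. Recall that $s\le M^{-25}$.

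\begin{lem}\label{lemzero}
The function $\Psi$ has a zero $\omega^*=(x^*,y^*)$ with $\|\omega^*-\omega^0\|\le s^9$. For all $\omega\in U$,
\begin{equation}\label{errorbound}
\|\omega-\omega^*\|\le M^{22}\|\Psi(\omega)\|\qquad\mbox{and}\qquad\|\Psi'(\omega)^{-1}\|\le M^{22}.
\end{equation}
Moreover, with $\bar\rho=M^{24}$,
\begin{equation}\label{finsler}
H(z,y)+\bar\rho\,\nabla c_A(z)\nabla c_A(z)^T\succeq\tfrac12M^{-11}\mathrm{Id}.
\end{equation}
\end{lem}

\begin{pro}
Write $H=H(z,y)$ and $D=\nabla c_A(z)$, so that $\|H\|\le4M^4$. Decompose any $d\in\R^n$ as $d_1+d_2$, with $D^Td_1=0$ and $d_2$ in the range of $D$.

Suppose that $Hd+De$ and $D^Td$ have norm at most one. By (\ref{c1}) and (\ref{c4}), we obtain in turn
\[
\|d_2\|\le M,\qquad\|d_1\|\le M^{11}(1+4M^5),\qquad\|d\|\le5M^{16},\qquad\|e\|\le M(1+20M^{20}).
\]
Thus $\|\Psi'(\omega^0)^{-1}\|\le M^{22}/2$. It follows that the derivative of the map $\omega\mapsto\omega-\Psi'(\omega^0)^{-1}\Psi(\omega)$ has norm at most $M^{27}s^2/2\le1/2$ on $U$. By (\ref{c2}), this map moves $\omega^0$ by at most $M^{22}s^{10}/2\le s^9/2$. It is therefore a contraction of $U$ into itself. Its fixed point is $\omega^*$, and (\ref{errorbound}) follows from the bound $1/2$ on its derivative.

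For any $d$, we have
\[
d^THd\ge M^{-11}\|d_1\|^2-8M^4\|d_1\|\|d_2\|-4M^4\|d_2\|^2\ge\tfrac12M^{-11}\|d_1\|^2-33M^{19}\|d_2\|^2.
\]
Adding $\bar\rho\|D^Td\|^2\ge M^{22}\|d_2\|^2$ gives (\ref{finsler}).
\end{pro}

The following theorem supplies the boundedness hypothesis of \cite[Thm.~3.1]{bm} and also counts the inner iterations.

\begin{teo}\label{teolocal}
Let $(z,y)$ be certified. Then $x^*$ is a strict local minimizer of (\ref{nlp}). With the multiplier $y^*$, it satisfies linear independence of the active gradients, strict complementarity, and the second-order sufficient condition.

Let $\varepsilon\in(0,1/100)$. Run Algorithm 2.1 with
\[
x^0=z,\qquad\bar y^1=y,\qquad\rho_1=\bar\rho=M^{24},\qquad\tau\in[1/M,1),\qquad\hat\varepsilon=\min\{\varepsilon,s^{10}\},
\]
and $Y=[-4M^3,4M^3]^m\times[0,4M^3]^p$. Solve subproblem $k$ by unit Newton steps from $x^{k-1}$, until the gradient has norm at most $\hat\varepsilon$. Then the penalty parameter is never increased. The algorithm stops after $O(\log(1/\varepsilon))$ outer iterations, each with $O(\log\log(1/\varepsilon))$ Newton steps. At termination,
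\[
\|\nabla f(x^k)-a+\nabla c(x^k)y^{k+1}\|\le\varepsilon,\qquad\|h(x^k)\|\le\varepsilon,\qquad\|g(x^k)_+\|\le\varepsilon,
\]
$\mu_i^{k+1}=0$ whenever $g_i(x^k)<-\varepsilon$, and $\|(x^k,y^{k+1})-\omega^*\|\le M^{23}\varepsilon$.
\end{teo}

\begin{pro}
Let $\|x-x^*\|\le s^4$, and let $\bar y$ vanish outside $A$ and satisfy $\|\bar y-y^*\|\le s^8$. Put $\hat y=\bar y+\bar\rho c_A(x)$. Since $\bar\rho\|c_A(x)\|\le M^{25}s^4\le s^3$, we have
\begin{equation}\label{inU}
\|(x,\hat y)-\omega^0\|\le2s^3.
\end{equation}
By (\ref{c3}), $\hat y_i>0$ for $i\in A\cap I$, and $c_i(x)<0$ for $i\notin A$. On this ball of values of $x$, which lies in the interior of $\Omega$, we therefore have
\[
L_{\bar\rho}(x,\bar y)=f(x)-a^Tx+\tfrac{\bar\rho}2\|c_A(x)+\bar y/\bar\rho\|^2.
\]
The Hessian of this function is $H(x,\hat y)+\bar\rho\nabla c_A(x)\nabla c_A(x)^T$. It differs from the matrix in (\ref{finsler}) by at most $2M^5s^3+4M^{26}s^4\le s^2$. Hence its eigenvalues are at least $M^{-12}$. Its Lipschitz constant in $x$ is at most $5M^4+3M^{26}\le M^{27}$.

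Take $\bar y=y^*$. The function $L_{\bar\rho}(\cdot,y^*)$ is strongly convex on the ball and stationary at $x^*$. At feasible points it is at most $f(x)-a^Tx+\|y^*\|^2/(2\bar\rho)$, with equality at $x^*$. So $x^*$ is a strict local minimizer. The signs found above give strict complementarity. The nonsingularity of $\Psi'(\omega^*)$ gives linear independence. Restricting the Hessian to $\ker\nabla c_A(x^*)^T$ gives the second-order condition.

Let $\Delta_k=\|(x^k,y^{k+1})-\omega^*\|$, with $y^1=y$, so that $\Delta_0\le s^9$. Assume inductively that $\rho_k=\bar\rho$, that $\bar y^k=y^k$ vanishes outside $A$, and that $\Delta_{k-1}\le s^8$. The gradient of subproblem $k$ at $x^{k-1}$ has norm at most $(M^5+M^{26})s^8\le s^6$. From a point of the ball with gradient norm $\chi$, the Newton step has length at most $M^{12}\chi$. If it remains in the ball, the new gradient norm is at most $\frac12M^{51}\chi^2$. Since $M^{51}s^6\le s^3$, the steps have total length at most $2M^{12}s^6\le s^5$, and they do remain in the ball. The quantity $M^{51}\chi$ is at least squared at each step. Thus the tolerance $\hat\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ steps.

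Let $\pi_k=\|c_A(x^k)\|$. The vector $y^{k+1}$ vanishes outside $A$ and equals $y^k+\bar\rho c_A(x^k)$. By (\ref{inU}) and (\ref{errorbound}),
\begin{equation}\label{recurrence}
\Delta_k\le M^{22}(\hat\varepsilon+\pi_k),\qquad\pi_k\le M^{-24}(\Delta_k+\Delta_{k-1}).
\end{equation}
Hence $\Delta_k\le2M^{22}\hat\varepsilon+2M^{-2}\Delta_{k-1}\le s^8$, and $y^{k+1}\in Y$.

The vector $\min\{-g(x^k),\bar\mu^k/\bar\rho\}$ equals $-g(x^k)$ on the indices in $A$ and vanishes elsewhere. So $\pi_k/\sqrt2\le\Theta_k\le\pi_k$. If $k\ge2$, the algorithm did not stop at iteration $k-1$, and therefore $\pi_{k-1}>\hat\varepsilon$. By (\ref{recurrence}),
\[
\pi_k\le M^{-2}(2\hat\varepsilon+\pi_k+\pi_{k-1})\le M^{-2}(\pi_k+3\pi_{k-1}).
\]
It follows that $\Theta_k\le\Theta_{k-1}/M\le\tau\Theta_{k-1}$. Thus the penalty parameter is not increased, which completes the induction.

Since $\Theta_1<1$, the bound on the outer iterations follows. The final inequalities follow from $\Theta_k\le\varepsilon$, the inner tolerance, and (\ref{recurrence}).
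\end{pro}

\noindent\textbf{Remark 1.} The implementation in \cite{bm} also tries Newton steps on the KKT system. By (\ref{errorbound}), a Newton step for $\Psi=0$ takes an error $\Delta$ to at most $\frac12M^{27}\Delta^2$. Starting from a certified pair, $O(\log\log(1/\varepsilon))$ such steps give an error of at most $\varepsilon$.

\section{Complexity}\label{compl}

We can now state the main result. Probabilities and expectations refer to both the perturbation and the random choices of the algorithm.

\begin{teo}\label{teomain}
Let Assumption A hold and let $a\sim N(0,\sigma^2\mathrm{Id})$. The expected cost of Algorithm 2.2 is $M^{O(1+\log(q+1)/\log\log M)}$. With probability at least $1-1/M$, it returns one of the following:
\begin{enumerate}
\item[(a)] a point $x$ with $\varphi(x)>s^{15}$ that satisfies the infeasibility test (\ref{infeas});
\item[(b)] a point $z$ with $\varphi(z)\le s^{14}$ that is not regular;
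\item[(c)] a certified pair.
\end{enumerate}
In case (c), for every $\varepsilon\in(0,1/100)$, Algorithm 2.1 with the settings of Theorem~\ref{teolocal} keeps $\rho_k=M^{24}$. It reaches tolerance $\varepsilon$, within distance $M^{23}\varepsilon$ of a strict local minimizer of (\ref{nlp}), in $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ Newton steps.
\end{teo}

\begin{pro}
The alternatives and the last assertion follow from Step 1 and Theorems~\ref{teonondeg} and~\ref{teolocal}. It remains to bound the cost.

The gradient of $\varphi^2$ is $4M^2$-Lipschitz. For $x\in\Omega$, $v\in\R^n$, and $\Lambda\ge1$, we have $\|P_\Omega(x-v/\Lambda)-x\|\ge\|P_\Omega(x-v)-x\|/\Lambda$. Hence, whenever (\ref{infeas}) fails, Step 1 multiplies $\varphi^2$ by at most $1-1/(8M^4)$. So it performs at most $1+8M^4\log(\rho_0M^2)$ iterations.

At time $t$, Algorithm 2.3 starts from a value that is at most
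\[
\Phi_t(z^{-1})\le\min_\Omega\Phi_t+\tfrac12+2M(M+\|a^t\|).
\]
Every iteration but the last reduces $\Phi_t$ by at least $\rho_0^{-5}$. The expected number of iterations is therefore at most $1+3M^2\rho_0^5$, and each one costs $O(M^3)$. Selecting the starting point costs $O(Nn)$ if the values of $f+\frac{\rho_0}2\varphi^2$ are stored. There are at most $2N$ values of $t$. By (\ref{params}), the total is $M^{O(J+1)}$.
\end{pro}

A feasible initial point excludes outcome (a), and regular constraints exclude outcome (b). Applying the theorem with tolerance $\varepsilon/M^{23}$ gives the following consequence.

\begin{cor}\label{cor}
In addition to the hypotheses of Theorem~\ref{teomain}, assume that the initial point is feasible and that every $x\in\Omega$ with $\varphi(x)\le1/M$ is regular. Then, with probability at least $1-1/M$, a point within distance $\varepsilon\in(0,1/100)$ of a strict local minimizer of (\ref{nlp}) is obtained. The expected work is at most (\ref{cost}) plus $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ Newton steps.
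\end{cor}

For example, the corollary gives a polynomial bound for minimization over a ball, where $q=1$, and over products of spheres or sets of matrices with orthonormal columns, where $q=0$. For nonconvex quadratic programming over $[0,1]^n$, where $q=n$, it gives a quasi-polynomial bound.\\

\noindent\textbf{Remark 2.} Outcome (c) cannot be guaranteed without some condition on the constraints. Take $f=0$, $\Omega=[-1,1]^n$, and the constraints $x_1=0$ and $x_{i+1}-2x_i=0$ for $1\le i<n$. The multiplier of the first constraint at the only feasible point is $\sum_i2^{i-1}a_i$. With high probability, it lies outside any given safeguarding box of polynomial size.\\

For equality constraints, we can recover an alternative with only two outcomes, as in \cite[Thm.~3.5]{bm}, and with no constraint qualification. For this purpose, the right-hand side is perturbed too, and a small part of its perturbation is withheld from the starting phase.

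\begin{teo}\label{teoeq}
Let $p=0$ and let Assumption A hold. Assume that $\|h(x)\|\ge1$ for all $x\in\Omega$ with $\dist(x,\partial\Omega)\le1/M$. Replace the constraints of (\ref{nlp}) by $h(x)=b$, where $b\sim N(0,\sigma^2\mathrm{Id})$ is independent of $a$, and let $\varphi(x)=\|h(x)-b\|$. There is an algorithm with expected cost $M^{O(1)}$ that, with probability at least $1-1/M-\Prob(\|b\|>1/2)$, returns one of the following:
\begin{enumerate}
\item[(i)] a point $x\in\Omega$ with $\varphi(x)\ge M^{-O(1)}$ that satisfies (\ref{infeas});
\item[(ii)] a pair that is certified with $M^{12}$ in place of $M$, so that Theorem~\ref{teolocal} applies with this value.
\end{enumerate}
\end{teo}

\begin{pro}
Let $\hat M=M^{12}$, $\hat s=\hat M^{-25}$, and $\nu=\hat s^{11}$. Write $b=b'+\nu\xi$, where $b'\sim N(0,(\sigma^2-\nu^2)\mathrm{Id})$ and $\xi\sim N(0,\mathrm{Id})$ are independent. The algorithm draws $b'$ from its Gaussian conditional law given $b$, and gives up if $\|b'\|>1$. Otherwise, it runs Algorithm 2.2 for the constraints $h(x)=b'$, with the parameter $\hat M$ and $q=0$. The resulting point $\bar x$ is independent of $\xi$. Let $r'=h(\bar x)-b'$.

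Assume that $\|b\|\le1/2$, that $\|\xi\|\le M^2$, and that the run either stops at Step 1 or satisfies the conclusion of Theorem~\ref{teonondeg}. The last two requirements exclude events of probability at most $M^{-3}$ and $M^{-12}$.

In outcome (c), replacing $b'$ by $b$ affects only (\ref{c2}), whose left-hand side becomes at most $\hat s^{20}+M^2\nu\le\hat s^{10}$. This gives (ii).

In outcomes (a) and (b), suppose first that $\|r'\|\ge M^5\nu$. Then the outcome is (a), and $\varphi(\bar x)\ge\|r'\|/2$. Since projections are nonexpansive,
\[
\|P_\Omega(\bar x-\nabla[\varphi^2](\bar x))-\bar x\|\le\|r'\|/\hat M+2M^3\nu\le3M^{-2}\|r'\|\le\varphi(\bar x)/M.
\]
So $\bar x$ satisfies (i).

Suppose now that $\|r'\|<M^5\nu$. Then $\|h(\bar x)\|<1$, so that $\dist(\bar x,\partial\Omega)>1/M$. Let $D=\nabla h(\bar x)$. We have $\sigma_{\min}(D)\le M^{-12}$. In outcome (b) this holds by definition. In outcome (a) it holds because the projection in the test is inactive, which gives $2\|Dr'\|\le\|r'\|/\hat M$ with $r'\ne0$.

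Let $v$ be a unit eigenvector for the least eigenvalue of $D^TD$, and let $\bar r=h(\bar x)-b=r'-\nu\xi$. Then $\|\bar r\|\le2M^5\nu$. Since $\xi$ is independent of $v$ and $r'$, we have $|v^T\bar r|\ge M^{-2}\nu$ outside an event of probability at most $M^{-2}$. The algorithm returns $x=\bar x+d$, where
\[
d=-D(D^TD+M^{-24}\mathrm{Id})^{-1}\bar r.
\]
The linearized residual is $\tilde r=\bar r+D^Td=M^{-24}(D^TD+M^{-24}\mathrm{Id})^{-1}\bar r$. The singular value decomposition of $D$ gives
\[
\|d\|\le M^{17}\nu,\qquad\tfrac12M^{-2}\nu\le\|\tilde r\|\le2M^5\nu,\qquad\|D\tilde r\|=M^{-24}\|d\|\le M^{-7}\nu.
\]
Thus $x\in\Omega$, $\|h(x)-b-\tilde r\|\le M^{35}\nu^2$, and $\|\nabla h(x)-D\|\le M^{18}\nu$. As $\nu\le M^{-50}$, we conclude that
\[
\varphi(x)\ge\tfrac14M^{-2}\nu\qquad\mbox{and}\qquad\|\nabla[\varphi^2](x)\|\le4M^{-7}\nu\le\varphi(x)/M.
\]
So $x$ satisfies (i). Finally, $M^{-3}+M^{-12}+M^{-2}\le1/M$.
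\end{pro}

\section{Conclusions}\label{concl}

For problems with Lipschitz Hessians and a Gaussian linear perturbation of the objective, a randomized starting phase supplies the hypothesis of bounded penalty parameters used in \cite{bm}. With high probability, unless this phase ends at an apparently infeasible or an irregular point, Algencan then converges to a strict local minimizer with a constant penalty parameter of polynomial size. The part of the cost that is due to nonconvexity does not depend on the final accuracy.

The results have three limitations. They concern the perturbed problem and Algencan preceded by Algorithm 2.2, and they give no bound for Algencan started at an arbitrary point. The exponents are very large, so the starting phase with the parameters (\ref{params}) is not a practical procedure. Finally, when many inequalities can be active at once, the bound is quasi-polynomial. The loss comes only from the $J$ levels in Lemma~\ref{lemsc}. We do not know whether it can be avoided, even for quadratic programming over a box.

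\end{document}
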